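# Double averaging beyond periodic inputs: a sharp criterion and the fluctuations at every time-scale ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic systems made of a fast noisy variable with time-scale $\epsilon_1$, an external input with time-scale $\epsilon_2$, and a slow variable. The double averaging principle of Galtier and Wainrib gives a deterministic limit for the slow variable when the input is periodic and $\epsilon_1/\epsilon_2\to\mu\in(0,\infty)$. For every $\mu\in[0,\infty]$, we find a condition on the input alone which is necessary and sufficient for this principle to hold throughout a class of systems that includes multistable and degenerate ones. Almost every path of a stationary ergodic input meets all these conditions, and the convergence is then uniform in the ratio. We also prove a central limit theorem at every ratio. For smooth periodic inputs and $\epsilon_1=\epsilon_2^\alpha$, we identify the leading error for all $\alpha>0$: it is Gaussian, a deterministic bias, or a fast oscillation, with explicit thresholds. The results are applied to learning neural networks.

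## 1 Introduction

Learning in a neural network couples three processes that run at different speeds. The activity of the neurons relaxes quickly and is noisy. It is driven by a stimulus, which has its own pace, and it slowly modifies the synapses. Galtier and Wainrib [1] modeled this situation by systems of the form

$$
\begin{cases}
dv^\epsilon=\dfrac1{\epsilon_1}F\big(v^\epsilon,w^\epsilon,u(t/\epsilon_2)\big)\,dt+\dfrac1{\sqrt{\epsilon_1}}\Sigma(v^\epsilon,w^\epsilon)\,dB_t,\\[2mm]
dw^\epsilon=G(v^\epsilon,w^\epsilon)\,dt,
\end{cases}\tag{1}
$$

with activity $v^\epsilon\in\mathbb R^p$, connectivity $w^\epsilon\in\mathbb R^q$, input $u$, and a Brownian motion $B$.

Their main result [1, Theorem 2.2], proved in detail in [2], assumes a periodic input, a contracting fast drift and a non-degenerate noise. It states that $w^\epsilon$ converges in probability to the solution of an equation $\dot w=\bar G_\mu(w)$ when $\epsilon_1,\epsilon_2\to0$ with $\epsilon_1/\epsilon_2\to\mu\in(0,\infty)$. Remark 2.1 of [1] leaves three questions open:

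1. Does the principle hold for $\mu=0$ and $\mu=\infty$?
2. Does it hold for ergodic inputs that are not periodic?
3. When $\epsilon_1=\epsilon_2^\alpha$, how do the fluctuations depend on $\alpha$?

Averaging with a time-dependent fast equation has since developed considerably. Cerrai and Lunardi [3] treated almost periodic reaction-diffusion equations, and Uda [4] the random periodic regime. Sun, Wang and Xie obtained rates through non-autonomous Poisson equations [5] and allowed partially dissipative drifts [6]. Wang, Xia, Xie and Yang [7] proved normal deviations. More recently, Su and Wang [8] obtained rates for quasi-periodic coefficients, and Chen, Sun, Xie and Zhang [9] proved quantitative limit theorems for periodic diffusions. Several of these works allow features that we do not consider, such as noise in the slow equation or Hölder coefficients. However, they place the forcing on the time-scale of the fast variable, and they give sufficient conditions only. Cheng, Liu and Röckner [10] have an independent oscillation scale, but it acts on the slow equation.

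We answer the three questions. For the first two, we determine exactly which inputs can be averaged. Theorem 2.1 gives a necessary and sufficient condition for $\mu=0$, another for $0<\mu<\infty$, and a third for $\mu=\infty$. No two of them imply the remaining one. For the last question, Theorem 2.3 gives a central limit theorem for every such input, and Theorem 2.4 gives the complete leading-order error for smooth periodic inputs. To our knowledge, neither the characterization nor the description of the fluctuations for independent $\epsilon_1,\epsilon_2$ was known.

The proofs use several existing ideas. Time discretization goes back to Khasminskii [11], and the method of correctors is that of [12, 5, 7]. The passage through an $\epsilon$-dependent averaged equation appears in [5, 6, 8]. We compactify the inputs by relaxed controls [13], and we test them with linear filters and the Stone–Weierstrass theorem, as Boyd and Chua did for systems with fading memory [14]. Competition between bias and Gaussian fluctuations is known for autonomous multiscale diffusions [15]. Ratio-dependent effective coefficients and corrector expansions have analogues in parabolic homogenization [16, 17].

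Section 2 states the results, Section 3 applies them to learning networks, and Section 4 discusses their scope. The proofs of the results of Section 2 are in Appendices A and B.

## 2 Double averaging: theory

Throughout, $m=\epsilon_1/\epsilon_2$. For $\mu\in[0,\infty]$, the symbol $\lim^\mu$ denotes the limit as $\epsilon_1,\epsilon_2\to0$ with $m\to\mu$. An *input* is a Borel map $u:\mathbb R\to U$, where $(U,d_U)$ is a compact metric space. A drift that is $\tau$-periodic in time corresponds to $U=\mathbb R/\tau\mathbb Z$ and $u(t)=t\bmod\tau$. We write $\|\cdot\|_T$ for the supremum norm on $[0,T]$.

### 2.1 Statistics of the input

We begin with an example showing that the existence of time averages of the coefficients, even uniform ones, is not enough.

*Example 2.1* Consider

$$
dv^\epsilon=\frac1{\epsilon_1}\big(-v^\epsilon+u(t/\epsilon_2)\big)dt+\frac{\sigma}{\sqrt{\epsilon_1}}dB_t,\qquad \dot w^\epsilon=-w^\epsilon+(v^\epsilon)^2. \tag{2}
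$$

For $u(t)=\sin(jt)$, the averaged field is $-w+\frac{\sigma^2}2+\frac1{2(1+j^2\mu^2)}$. Now let $u$ switch between $\sin t$ and $\sin2t$ at the times $2\pi k!$. Its values have the same distribution on every interval $[2\pi i,2\pi(i+1)]$. But for $\epsilon_2=T/(2\pi k!)$, the system sees a single frequency on $[T/k,T]$. So if $0<\mu<\infty$, even and odd $k$ give different limits.

The right conditions involve whole pieces of the trajectory of $u$.

**Definition 2.1** A *relaxed input* is a measurable family $\rho=(\rho_s)_{s\in\mathbb R}$ of probability measures on $U$, up to equality almost everywhere. The set $\mathcal R$ of relaxed inputs carries the topology generated by the functions

$$
\ell_{I,\phi}(\rho)=\int_I\rho_s(\phi)\,ds,\qquad I\text{ a bounded interval},\quad\phi\in C(U).
$$

This space is compact and metrizable [13]. We identify $u$ with $(\delta_{u(s)})_s$. We write $[\pi]$ for the constant family equal to $\pi$, and $[a]$ for $[\delta_a]$. The shifts $(\theta_r\rho)_s=\rho_{r+s}$ and dilations $(D_m\rho)_s=\rho_{ms}$ are jointly continuous in $\rho$ and in $r\in\mathbb R$ or $m\in(0,\infty)$. Set

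$$
\Lambda_{R,m}=\frac1R\int_0^R\delta_{D_m\theta_ru}\,dr .
$$

We say that $u$ *has distribution* $\pi$ if $R^{-1}\int_0^R\delta_{u(r)}dr\to\pi$ weakly. In that case, put

$$
\omega_R(h)=\frac1R\int_0^Rd_U\big(u(r),u(r+h)\big)dr,\qquad
\omega_R^\phi(h)=\frac1R\int_0^R\Big|\frac1h\int_r^{r+h}\phi(u(s))\,ds-\pi(\phi)\Big|dr .
$$

**Definition 2.2** The conditions $(C_\mu)$ and the probability measures $\Lambda_\mu$ on $\mathcal R$ are as follows.

- Slow input, $(C_0)$: $u$ has a distribution $\pi$, and $\lim_{h\downarrow0}\limsup_{R\to\infty}\omega_R(h)=0$. We set $\Lambda_0=\int\delta_{[a]}\,\pi(da)$.
- Matching time-scales, $(C_\mu)$ for $0<\mu<\infty$: $\Lambda_{R,1}$ has a weak limit $\Lambda_1$ as $R\to\infty$. We let $\Lambda_\mu$ be the image of $\Lambda_1$ under $D_\mu$.
- Fast input, $(C_\infty)$: $u$ has a distribution $\pi$, and $\lim_{h\to\infty}\limsup_{R\to\infty}\omega^\phi_R(h)=0$ for all $\phi\in C(U)$. We set $\Lambda_\infty=\delta_{[\pi]}$.

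The middle condition does not depend on $\mu$. It says that $u$ is a generic point for some shift-invariant measure on $\mathcal R$.

### 2.2 A necessary and sufficient condition

The slow variable lives in an open set $\mathcal E\subset\mathbb R^q$, and the initial condition $(v_0,w_0)\in\mathbb R^p\times\mathcal E$ is fixed. In the assumptions below, the inequalities must hold on $\mathbb R^p\times K\times U$ for each compact $K\subset\mathcal E$, with constants $C,c,n>0$ that may depend on $K$.

**Assumption 2.1** Regularity and confinement:

(i) $F,\Sigma,G$ are continuous, and locally Lipschitz in $(v,w)$ uniformly in $a\in U$.

(ii) For some $C^1$ family $M(w)$ of symmetric positive definite matrices,

$$
\langle M(w)v,F(v,w,a)\rangle\le C-c|v|^2,\qquad|\Sigma|\le C,\qquad|G|\le C(1+|v|)^n .
$$

**Assumption 2.2** One of the following holds:

(a) $\Sigma\Sigma^\top\ge cI$;

(b) $\Sigma$ does not depend on $v$, and $\langle M(w)(v-\tilde v),F(v,w,a)-F(\tilde v,w,a)\rangle\le-c|v-\tilde v|^2$.

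For $\rho\in\mathcal R$, let $F(v,w,\rho_s)=\int F(v,w,a)\rho_s(da)$, and consider the frozen equation

$$
dX_s=F(X_s,w,\rho_s)\,ds+\Sigma(X_s,w)\,dB_s. \tag{3}
$$

As the starting time tends to $-\infty$, the law of $X_0$ converges to a measure $\nu^{w,\rho}$ that does not depend on the starting point (Lemma A.1).

**Definition 2.3** We set $g(w,\rho)=\int G(v,w)\,\nu^{w,\rho}(dv)$ and, under $(C_\mu)$,

$$
\bar G_\mu(w)=\int_{\mathcal R}g(w,\rho)\,\Lambda_\mu(d\rho).
$$

The averaged equation

$$
\dot{\bar w}^\mu=\bar G_\mu(\bar w^\mu),\qquad\bar w^\mu_0=w_0, \tag{4}
$$

is *well posed on* $[0,T]$ if it has a solution $\bar w^\mu:[0,T]\to\mathcal E$ and every solution on an interval $[0,t]\subset[0,T]$ agrees with it.

For periodic inputs, $\bar G_\mu$ is the field of [1], and $\bar G_0,\bar G_\infty$ are the fields obtained there by sequential limits. If the solution of (1) ceases to exist by time $T$, we set $\|w^\epsilon-\bar w^\mu\|_T=\infty$.

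**Theorem 2.1** *Let $u$ be an input and let $\mu\in[0,\infty]$.*

(i) *Suppose that $(C_\mu)$ holds. For every system satisfying Assumptions 2.1–2.2 for which (4) is well posed on $[0,T]$, and every $\delta>0$,*

$$
{\lim}^\mu\ \mathbb P\big[\|w^\epsilon-\bar w^\mu\|_T>\delta\big]=0 .
$$

(ii) *Suppose that $(C_\mu)$ fails. Then there are $p\ge1$, $\lambda_i>0$, $\phi_i\in C(U)$ and $b\in\mathbb R$ such that, for the system*

$$
F_i=-\lambda_iv_i+\phi_i(a),\qquad\Sigma=I,\qquad G=\cos(v_1+\dots+v_p+b)-w \tag{5}
$$

*started at the origin, $w^\epsilon$ has no limit in law in $C([0,1])$ under $\lim^\mu$.*

*Proof* See Appendix A.4. □

**Corollary 2.2**

(i) *All the conditions $(C_\mu)$, $0\le\mu\le\infty$, hold for periodic inputs, for Bohr almost periodic inputs, and for almost every path of a measurable stationary ergodic process with values in $U$. In the last case, $\Lambda_1$ is the law of the process.*

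(ii) *If all the conditions hold, then $\mu\mapsto\Lambda_\mu$ is continuous on $[0,\infty]$. If moreover Assumptions 2.1–2.2 hold and (4) is well posed on $[0,T]$ for every $\mu$, then, with no relation imposed between $\epsilon_1$ and $\epsilon_2$,*

$$
\lim_{\epsilon_1,\epsilon_2\to0}\mathbb P\big[\|w^\epsilon-\bar w^{\epsilon_1/\epsilon_2}\|_T>\delta\big]=0\qquad\text{for all }\delta>0 .
$$

*Proof* See Appendix A.5. □

*Remark 2.1*

1. The theorem of [1] requires both ellipticity and contraction, whereas Assumption 2.2 offers them as alternatives. The polynomial bound on $G$ is not stated in [1], but some growth bound is needed to define $\bar G_\mu$. The systems (5) are elliptic and contracting, so $(C_\mu)$ is necessary already in that smaller class.
2. No two of the three conditions imply the third. The input of Example 2.1 satisfies only $(C_0)$ and $(C_\infty)$. Let $\pi$ be the arcsine law. For $u(t)=\sin(t^2)$ we have $\theta_ru\to[\pi]$, so $(C_1)$ and $(C_\infty)$ hold, with $\Lambda_\mu=\delta_{[\pi]}$ for $\mu>0$. For $u(t)=\sin\sqrt{|t|}$, conditions $(C_0)$ and $(C_1)$ hold, with $\Lambda_\mu=\int\delta_{[a]}\pi(da)$ for $\mu<\infty$. In both cases the remaining condition would contradict the continuity in Corollary 2.2(ii).

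### 2.3 Gaussian fluctuations

To describe the error, we need more regularity in $(v,w)$. The input remains merely measurable.

**Assumption 2.3** The functions $F,\Sigma,G$ are $C^\infty$ in $(v,w)$. Each derivative, including that of order zero, is continuous in $(v,w,a)$ and bounded by some $C(1+|v|)^n$. Moreover $|\partial_v\Sigma|\le C$ and $\langle\xi,\partial_vF\,\xi\rangle\le C|\xi|^2$ for all $\xi\in\mathbb R^p$.

Under this assumption $g$ and $\bar G_\mu$ are smooth in $w$ (Appendix B.1), so uniqueness for (4) is automatic. Let $P^{w,\rho}_{s,t}$ be the transition operators of (3), and define

$$
\chi(v,w,\rho)=\int_0^\infty\Big(P^{w,\rho}_{0,t}[G(\cdot,w)](v)-g(w,\theta_t\rho)\Big)dt,
$$

$$
\Gamma_\mu(w)=\iint(\partial_v\chi\,\Sigma)(\partial_v\chi\,\Sigma)^\top\,\nu^{w,\rho}(dv)\,\Lambda_\mu(d\rho).
$$

The input as seen by the fast variable at time $t$ is $\rho^\epsilon(t)=D_m\theta_{t/\epsilon_2}u=\theta_{t/\epsilon_1}D_mu$. Let $y^\epsilon$ solve the deterministic equation

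$$
\dot y^\epsilon=g\big(y^\epsilon,\rho^\epsilon(t)\big),\qquad y^\epsilon_0=w_0. \tag{6}
$$

**Theorem 2.3** *Let $\mu\in[0,\infty]$. Suppose that $(C_\mu)$ and Assumptions 2.1–2.3 hold, and that (4) has a solution on $[0,T]$. Under $\lim^\mu$, we have $\|y^\epsilon-\bar w^\mu\|_T\to0$, and*

$$
Z^\epsilon=\frac{w^\epsilon-y^\epsilon}{\sqrt{\epsilon_1}}
$$

*converges in law in $C([0,T];\mathbb R^q)$ to the solution of*

$$
dZ=\partial_w\bar G_\mu(\bar w^\mu)Z\,dt+\Gamma_\mu(\bar w^\mu)^{1/2}d\tilde B,\qquad Z_0=0,
$$

*where $\tilde B$ is a standard Brownian motion.*

*Proof* See Appendix B.2. □

Here and below, statements of convergence in law disregard the event, of vanishing probability, that $w^\epsilon$ is not defined on $[0,T]$.

### 2.4 Case of a smooth periodic input

It remains to compare $y^\epsilon$ with $\bar w^\mu$. This is where the relation between $\epsilon_1$ and $\epsilon_2$ matters.

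**Assumption 2.4** We have $U=\mathbb R/\tau\mathbb Z$ and $u(t)=t\bmod\tau$. The drift $F(v,w,r)$ is $C^\infty$ in all its variables, and each derivative is bounded by some $C(1+|v|)^n$.

With $g_0(r,w)=g(w,[r])$, define

$$
\Phi(r,w)=\int_0^r\big(g_0(s,w)-\bar G_0(w)\big)ds,\qquad
\Psi(w)=\frac1\tau\int_0^\tau\big(\partial_w\bar G_0\,\Phi-\partial_w\Phi\,g_0\big)(r,w)\,dr .
$$

For a vector field $H$, let $\mathcal SH$ be the solution of $\dot z=\partial_w\bar G_\mu(\bar w^\mu)z+H(\bar w^\mu)$, $z_0=0$.

**Theorem 2.4** *Suppose that Assumptions 2.1–2.4 hold.*

(i) *Let $\mu\in\{0,\infty\}$, and put $\eta=m$ if $\mu=0$ and $\eta=1/m$ if $\mu=\infty$. There are smooth vector fields $H_j^\mu$, given by (20), such that for every $k$, locally uniformly on $\mathcal E$,*

$$
\bar G_m=\bar G_\mu+\eta H^\mu_1+\dots+\eta^kH^\mu_k+O(\eta^{k+1}).
$$

(ii) *Let $\mu\in[0,\infty]$, and suppose that (4) has a solution on $[0,T]$. If $\mu\in\{0,\infty\}$, let $k\ge1$ be such that $H_j^\mu\equiv0$ for $1\le j<k$. Under $\lim^\mu$,*

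$$
w^\epsilon_t=\sqrt{\epsilon_1}\,Z^\epsilon_t+
\begin{cases}
\bar w^0_t+m^k(\mathcal SH^0_k)_t+\epsilon_2\big[\Phi(\tfrac t{\epsilon_2},\bar w^0_t)+(\mathcal S\Psi)_t\big]+o(m^k+\epsilon_2),&\mu=0,\\[1mm]
\bar w^m_t+O(\epsilon_2),&0<\mu<\infty,\\[1mm]
\bar w^\infty_t+m^{-k}(\mathcal SH^\infty_k)_t+o(m^{-k})+O(\epsilon_2),&\mu=\infty .
\end{cases}
$$

*The process $Z^\epsilon$ is that of Theorem 2.3, and the remainders are deterministic and uniform on $[0,T]$.*

*Proof* See Appendices B.3 and B.4. □

**Corollary 2.5** *In the setting of Theorem 2.4(ii), let $\epsilon_1=\epsilon_2^\alpha$ with $\alpha>0$, so that $\mu=\infty$, $1$ or $0$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Put*

$$
\gamma(1)=\tfrac12,\qquad\gamma(\alpha)=\min\big\{\tfrac\alpha2,\ k|\alpha-1|,\ 1\big\}\quad(\alpha\ne1).
$$

*Then $\epsilon_2^{-\gamma(\alpha)}\|w^\epsilon-\bar w^\mu\|_T$ converges in law to a finite random variable. This variable is almost surely positive if none of $\Gamma_\mu$, $H^\mu_k$ (for $\alpha\neq1$) and $\Phi$ (for $\alpha>1$) vanishes identically along $\bar w^\mu$.*

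*Proof* See Appendix B.4. □

The regimes are listed below. At a threshold other than $\alpha=1$, the terms of equal order are added. The value of $k$ may differ on the two sides of $\alpha=1$.

| Range | $\gamma(\alpha)$ | Leading error |
|---|---|---|
| $0<\alpha<\frac{2k}{2k+1}$ | $\alpha/2$ | Gaussian |
| $\frac{2k}{2k+1}<\alpha<1$ | $k(1-\alpha)$ | bias $\mathcal SH_k^\infty$ |
| $\alpha=1$ | $1/2$ | Gaussian |
| $1<\alpha<\frac{2k}{2k-1}$ | $k(\alpha-1)$ | bias $\mathcal SH_k^0$ |
| $\frac{2k}{2k-1}<\alpha<2$ | $\alpha/2$ | Gaussian |
| $\alpha>2$ | $1$ | oscillation $\Phi+\mathcal S\Psi$ |

*Example 2.2* Take $F=(-v_1+\cos r,\,-v_2+v_1\sin r)$, $\Sigma=I$ and $G=v_2-w$. Solving the linear equations for the means gives

$$
\bar G_m=-w+\frac m{2(1+m^2)},\qquad H^0_1=H^\infty_1=\tfrac12,\qquad\Phi=\tfrac12\sin^2r .
$$

Also $\partial_{v_2}\chi=1$, so $\Gamma_\mu\ge1$. Hence the exponents for $k=1$, with thresholds $2/3$, $1$ and $2$, cannot be improved in general.

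## 3 Application to learning neural networks

We now take $U\subset\mathbb R^p$, and the slow variable is a $p\times p$ connectivity matrix $W$. The constants $l,\kappa,\sigma$ are positive.

### 3.1 Multistable and degenerate networks

Let $S:\mathbb R^p\to\mathbb R^p$ be smooth and bounded, with bounded derivatives, and consider

$$
F=-lv+WS(v)+a,\qquad\Sigma=\sigma I,\qquad G=-\kappa W+S(v)S(v)^\top .
$$

Assumptions 2.1, 2.2(a) and 2.3 hold on $\mathcal E=\mathbb R^{p\times p}$, however many equilibria the fast drift has. Since $\bar G_\mu+\kappa W$ is smooth and bounded, (4) is well posed for all times. Our results thus apply without any smallness condition on the connectivity.

Next, suppose that $F$ is affine in $v$, with linear part $-A(W)v$, where $A$ is smooth and its spectrum lies in the open right half-plane. For any additive noise, Assumption 2.2(b) holds with $M=\int_0^\infty e^{-A^\top s}e^{-As}ds$. This covers the Markovian forms of the trace and STDP models of [1, Sections 3.3–3.4] directly, without the auxiliary noise added there to restore ellipticity.

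### 3.2 Linear Hebbian learning

Let $\mathcal E$ be the set of symmetric matrices $W<lI$, let $A=lI-W$, and take

$$
F=-Av+a,\qquad\Sigma=\sigma I,\qquad G=-\kappa W+vv^\top .
$$

The measure $\nu^{W,D_\mu u}$ is Gaussian, with mean $\int_0^\infty e^{-As}u(-\mu s)ds$ and covariance $\frac{\sigma^2}2A^{-1}$. For a stationary ergodic input with $C(t)=\mathbb E[u(t)u(0)^\top]$, Corollary 2.2 therefore gives, for $0\le\mu<\infty$,

$$
\bar G_\mu(W)=-\kappa W+\frac{\sigma^2}2A^{-1}+\int_0^\infty\!\!\int_0^\infty e^{-As}\,C\big(\mu(s'-s)\big)\,e^{-As'}ds\,ds' .
$$

For $\mu=\infty$, the last term becomes $A^{-1}\bar u\bar u^\top A^{-1}$, where $\bar u$ is the mean input.

For periodic inputs the bias can be computed. Let $\langle\cdot\rangle$ denote the mean over a period.

**Property 3.1** *Let $u$ be smooth, periodic and non-constant. Let $\tilde u$ be the primitive of $u-\langle u\rangle$ with zero mean, and let $\Omega=\langle\dot uu^\top\rangle$ and $Q=\langle\dot u\dot u^\top\rangle$. Then*

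$$
H^\infty_1=0,\qquad H^\infty_2=\langle\tilde u\tilde u^\top\rangle,
$$

$$
H^0_1=A^{-2}(\Omega W-W\Omega)A^{-2},\qquad H^0_2=A^{-2}QA^{-2}-A^{-3}QA^{-1}-A^{-1}QA^{-3}.
$$

*At every $W\in\mathcal E$, each of $H_2^\infty$, $H_2^0$, $\Gamma_\mu$ and $\Phi(\cdot,W)$ is non-zero.*

*Proof* The part of $\bar G_m$ that depends on $m$ is $\langle xx^\top\rangle$, where $x$ is the periodic solution of $m\dot x=-Ax+u$. Expanding the Fourier multiplier $(A+im\xi)^{-1}$ gives $\langle x\rangle=A^{-1}\langle u\rangle$ and

$$
x-\langle x\rangle=m^{-1}\tilde u+O(m^{-2}),\qquad x=A^{-1}u-mA^{-2}\dot u+m^2A^{-3}\ddot u+O(m^3).
$$

The formulas follow, since $\Omega^\top=-\Omega$ and $\langle\ddot uu^\top\rangle=-Q$.

We have $\operatorname{tr}H_2^\infty>0$ and $\operatorname{tr}H^0_2=-\operatorname{tr}(A^{-4}Q)<0$. The corrector $\chi$ is a polynomial in $v$ with non-zero quadratic part $\int_0^\infty e^{-As}vv^\top e^{-As}ds$, so $\Gamma_\mu\ne0$. Finally, $\partial_r\Phi=A^{-1}(uu^\top-\langle uu^\top\rangle)A^{-1}$, and $uu^\top$ is not constant. □

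For fast inputs, the threshold between noise and bias is therefore exactly $\alpha=4/5$. For slow inputs with $\Omega=0$, the thresholds are exactly $4/3$ and $2$. If $\Omega$ fails to commute with $W$ somewhere along the averaged trajectory, the bias dominates on the whole range $1<\alpha<2$.

## 4 Discussion

The validity of double averaging is decided by the input, and each regime asks something different of it.

- A slow input must have a distribution and must not spend a positive fraction of its time in ever faster oscillations. A fast input must reveal its distribution in most long windows. At matching time-scales, all its joint temporal statistics must converge.
- For periodic and ergodic inputs, the limit under $\epsilon_1=\epsilon_2^\alpha$ depends only on the position of $\alpha$ relative to $1$, as Galtier and Wainrib expected. The error depends on $\alpha$ itself. For smooth periodic inputs, Theorem 2.4 shows that using $\bar G_m$ at the actual ratio removes the bias, which is the largest error near $\alpha=1$.
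- In the Hebbian network, the first trace of temporal order in a slow stimulus is carried by $\Omega$, the matrix of signed areas swept by the input.

Necessity in Theorem 2.1 refers to a class of systems. A particular system may need less, as the linear network uses only second-order statistics. We have also kept to compact sets of input values and finite time horizons. For random inputs, Theorem 2.3 describes the fluctuations due to $B$ given the input. The size of $y^\epsilon-\bar w^\mu$ then depends on the mixing properties of the input, and is not determined here.

## Appendix A: Proofs of Section 2.2

We fix a compact set $K\subset\mathcal E$. Constants may depend on the system, $K$ and $T$, but not on $w\in K$, $\rho$ or $\epsilon$. We write $\mathcal L_s$ for the generator of (3), $P_{s,t}=P_{s,t}^{w,\rho}$ and $\nu_t=\nu^{w,\theta_t\rho}$.

### A.1 Long-time behavior of the frozen equation

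Let $V_j=(1+\langle M(w)v,v\rangle)^j$ for $j\geq1$. Assumption 2.1 gives

$$
\mathcal L_sV_j\le C_j-c_jV_j,\qquad\text{hence}\qquad P_{s,t}V_j\le e^{-c_j(t-s)}V_j+C_j/c_j. \tag{7}
$$

By optional stopping, the solution started at $v$ leaves the ball of radius $R_0$ within a time $L$ with probability at most $C(1+|v|^2+L)/R_0^2$.

**Lemma A.1** *The measures $\nu^{w,\rho}$ exist, are weakly continuous in $(w,\rho)$, have uniformly bounded moments of each order, and satisfy $\nu_sP_{s,t}=\nu_t$. For each $n$ there are $n',C,c$ such that $|f|+|\partial_vf|\le(1+|v|)^n$ implies*

$$
|P_{s,t}f(v)-\nu_tf|\le Ce^{-c(t-s)}(1+|v|)^{n'}. \tag{8}
$$

*Moreover, $P^{w,\rho}_{s,t}[f(\cdot,w)](v)$ is continuous in $(v,w,\rho)$ for every continuous $f$ of polynomial growth.*

*Proof* We first show that

$$
|P_{s,t}f(v)-P_{s,t}f(\tilde v)|\le Ce^{-c(t-s)}(1+|v|+|\tilde v|)^{n'}. \tag{9}
$$

In case (b), two solutions driven by the same noise satisfy $|X_t-\tilde X_t|\le Ce^{-c(t-s)}|v-\tilde v|$. Together with (7), this gives (9).

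In case (a), we use Harris' theorem in the form of [18]. Suppose that a Markov kernel $P$ satisfies $PV\le V/2+b$, and that $P(v,\cdot)$ dominates a fixed measure of mass $\delta>0$ for all $v\in\{V\le5b\}$. Then there are $\lambda>0$ and $\vartheta<1$, depending only on $b$ and $\delta$, such that $P$ contracts the distance $\int(1+\lambda V)\,d|\pi_1-\pi_2|$ between probability measures by the factor $\vartheta$.

Take $V=V_j$ with $2j\ge n$. By (7), the first hypothesis holds for all $P_{s,s+L}$ once $L$ is large. For the second, choose a ball containing all the sets $\{V\le5b\}$, $w\in K$, and kill the process on leaving the ball of twice the radius. There $\Sigma\Sigma^\top$ is Lipschitz, so $\mathcal L_s$ is a uniformly elliptic divergence-form operator with bounded measurable drift. By Aronson's interior lower bound for Green functions [19], the killed transition density at time lag $L$, between points of the smaller ball, is at least a positive constant depending only on $L$, the radius, the dimension, the ellipticity and the coefficient bounds. So all the kernels $P_{s,s+L}$ contract the same distance by the same factor. Composing them and using (7) on the remaining interval gives (9).

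By (7), (9) and the Markov property, $P_{s,t}f(v)$ is Cauchy as $s\to-\infty$, and the laws are tight. This gives $\nu_t$, its moment bounds and (8).

Let $(v^i,w^i,\rho^i)\to(v,w,\rho)$, with corresponding solutions $X^i$ and $X$. As $X$ has continuous paths,

$$
\int_s^t\big(F(X_r,w,\rho^i_r)-F(X_r,w,\rho_r)\big)dr\to0
$$

almost surely, locally uniformly in $t$. Stopping both processes on leaving a large ball and using Gronwall's lemma, we get $X^i_t\to X_t$ in probability. With (7), this proves the last assertion. The continuity of $\nu^{w,\rho}$ follows because (8) is uniform. The identity $\nu_sP_{s,t}=\nu_t$ follows by letting $s'\to-\infty$ in $P_{s',s}P_{s,t}=P_{s',t}$. □

### A.2 Elimination of the fast variable

Let $w_0$ be interior to $K$. Fix any $\beta>0$ small enough that $|G|\le C\epsilon_1^{-1/2}$ for $|v|\le\epsilon_1^{-\beta}$ and $w\in K$. Set

$$
\zeta=T\wedge\inf\{t:\ w^\epsilon_t\notin\operatorname{int}K\ \text{ or }\ |v^\epsilon_t|\ge\epsilon_1^{-\beta}\}.
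$$

**Lemma A.2** *For each $j$ and all small $\epsilon_1$,*

$$
\sup_{t\le T}\mathbb E\big[|v^\epsilon_t|^{2j}\mathbf 1_{t\le\zeta}\big]\le C_j,\qquad\mathbb P\big[|v^\epsilon_\zeta|\ge\epsilon_1^{-\beta}\big]\le C_j\epsilon_1^{2j\beta-1}.
$$

*The processes $w^\epsilon_{\cdot\wedge\zeta}$ are tight in $C([0,T];K)$.*

*Proof* Before $\zeta$, the drift of $V_j(v^\epsilon,w^\epsilon)$ is at most

$$
\epsilon_1^{-1}(C_j-c_jV_j)+C\epsilon_1^{-1/2}V_j\le\epsilon_1^{-1}(C_j-c_jV_j/2).
$$

Itô's formula for $e^{c_jt/(2\epsilon_1)}V_j$, stopped at $\zeta$, gives the first bound. Without the exponential factor it gives $\mathbb EV_j(v^\epsilon_\zeta,w^\epsilon_\zeta)\le C/\epsilon_1$, hence the second. Tightness follows from $\mathbb E\int_0^\zeta|G|^2dt\le C$. □

**Lemma A.3** *Let $f$ be continuous on $\mathbb R^p\times K\times\mathcal R$ with $|f|\le C(1+|v|)^n$, and let $f^\nu(w,\rho)=\int f(v,w,\rho)\nu^{w,\rho}(dv)$. As $\epsilon_1\to0$, uniformly in $\epsilon_2$ and $u$,*

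$$
\mathbb E\sup_{t\le\zeta}\Big|\int_0^t\big[f(v^\epsilon_s,w^\epsilon_s,\rho^\epsilon(s))-f^\nu(w^\epsilon_s,\rho^\epsilon(s))\big]ds\Big|\to0 .
$$

*Proof* By Lemma A.1, $f^\nu$ is continuous. Subtracting it from $f$, we may assume $f^\nu=0$.

Fix $L\ge1$ and let $t_i=iL\epsilon_1$. On $\{t_i<\zeta\}$, let $\hat v$ solve the fast equation on $[t_i,t_{i+1})$ from $v^\epsilon_{t_i}$, with the same noise and with the slow variable frozen at $w^\epsilon_{t_i}$. On this block put $\hat f_s=f(\hat v_s,w^\epsilon_{t_i},\rho^\epsilon(s))$. Put $\hat f_s=0$ on blocks with $t_i\ge\zeta$. By (7) and Lemma A.2, $\mathbb E|\hat f_s|^2\le C$.

1. *Freezing.* By the drift bounds for $V_1$, the probability that $t_i<\zeta$ and that $|v^\epsilon|$ or $|\hat v|$ reaches $R_0$ during $[t_i,t_{i+1}\wedge\zeta)$ is at most $CL/R_0^2$. Until that happens, $|w^\epsilon_s-w^\epsilon_{t_i}|\le C_{R_0}L\epsilon_1$. Gronwall's lemma in the time $s/\epsilon_1$ then bounds the mean square of the stopped difference $v^\epsilon-\hat v$ by $C_{R_0,L}\epsilon_1^2$. Since $f$ is uniformly continuous on compact sets and second moments are bounded, letting $\epsilon_1\to0$ and then $R_0\to\infty$ gives

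$$
\mathbb E\int_0^\zeta\big|f(v^\epsilon_s,w^\epsilon_s,\rho^\epsilon(s))-\hat f_s\big|ds\to0 .
$$

2. *Martingale part.* Let $\xi_i=\int_{t_i}^{t_{i+1}}\hat f_sds$. We have $\sum_i\mathbb E(\int_{t_i}^{t_{i+1}}|\hat f_s|ds)^2\le CL\epsilon_1$. So the largest incomplete block is $O(\sqrt{L\epsilon_1})$ in $L^2$. By Doob's inequality, so is the largest partial sum of $\xi_i-\mathbb E[\xi_i|\mathcal F_{t_i}]$.

3. *Conditional means.* Given $\delta>0$, truncation and mollification in $v$ give $f^\delta$ with $|f-f^\delta|\le\delta(1+|v|)^{n+1}$ and $|f^\delta|+|\partial_vf^\delta|\le C_\delta$. Since $\nu_r[f(\cdot,w,\theta_r\rho)]=0$, (7) and (8) yield

$$
\big|P^{w,\rho}_{0,r}[f(\cdot,w,\theta_r\rho)](v)\big|\le(C\delta+C_\delta e^{-cr})(1+|v|)^{n'} .
$$

Apply this at $(v^\epsilon_{t_i},w^\epsilon_{t_i},\rho^\epsilon(t_i))$, noting that $\theta_r\rho^\epsilon(t_i)=\rho^\epsilon(t_i+\epsilon_1r)$, and integrate over $r\in[0,L]$. We obtain

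$$
\sum_i\mathbb E\big|\mathbb E[\xi_i|\mathcal F_{t_i}]\big|\le C\delta+C_\delta/L .
$$

Let $\epsilon_1\to0$, then $L\to\infty$, then $\delta\to0$. □

### A.3 The three conditions as a single limit

The change of variables $r=s/\epsilon_2$ gives

$$
\frac1t\int_0^t\delta_{\rho^\epsilon(s)}ds=\Lambda_{t/\epsilon_2,\,m}. \tag{10}
$$

With $R=t/\epsilon_2$, the limit $\lim^\mu$ is exactly the joint limit

$$
R\to\infty,\qquad R/m\to\infty,\qquad m\to\mu. \tag{11}
$$

**Lemma A.4** *The measures $\Lambda_{R,m}$ converge under (11) if and only if $(C_\mu)$ holds. The limit is then $\Lambda_\mu$.*

*Proof* The topology of $\mathcal R$ is generated by countably many $\ell_{I,\phi}$ with $\phi$ Lipschitz. So two $\mathcal R$-valued random variables are close in probability as soon as each such function of them is close in mean.

1. *Case $0<\mu<\infty$.* The measure $\Lambda_{R,m}$ is the image of $\Lambda_{R,1}$ under $D_m$, and $D_m$ converges uniformly to the homeomorphism $D_\mu$. The claim follows.

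2. *Case $\mu=0$.* We have

$$
\frac1R\int_0^R\big|\ell_{I,\phi}(D_m\theta_ru)-\ell_{I,\phi}([u(r)])\big|dr\le\operatorname{Lip}(\phi)\int_I\omega_R(ms)\,ds. \tag{12}
$$

Assume $(C_0)$. For $|h|\le h_0\le1$ and $h'\in[h_0,2h_0]$, the triangle inequality gives $\omega_R(h)\le\omega_R(h')+\omega_R(h'-h)+C/R$. Averaging over $h'$,

$$
\sup_{|h|\le h_0}\omega_R(h)\le\frac2{h_0}\int_0^{3h_0}\omega_R(h')\,dh'+\frac CR .
$$

By the reverse Fatou lemma, the right side tends to $0$ as $R\to\infty$ and then $h_0\to0$. So (12) tends to $0$ under (11), and $\Lambda_{R,m}\to\Lambda_0$.

Conversely, suppose that the joint limit exists. For fixed $R$, Lusin's theorem gives $\omega_R(h)\to0$ as $h\to0$. By (12), $\Lambda_{R,m}\to R^{-1}\int_0^R\delta_{[u(r)]}dr$ as $m\to0$. These measures must therefore converge to the joint limit as $R\to\infty$. Since $a\mapsto[a]$ embeds $U$ in $\mathcal R$, the input has a distribution $\pi$, and the joint limit is $\int\delta_{[a]}\pi(da)$. The function

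$$
J(\rho)=\int_0^2\!\!\int_0^2\!\!\iint d_U(a,a')\,\rho_s(da)\rho_{s'}(da')\,ds\,ds'
$$

is continuous on $\mathcal R$ and vanishes at each $[a]$. For an ordinary input $x$, the triangle inequality through $x(s')$ gives $\int_0^1d_U(x(s),x(s+1))ds\le J(x)/2$. Hence

$$
\omega_R(m)\le\tfrac12\Lambda_{R,m}(J)+Cm/R. \tag{13}
$$

The right side tends to $0$ under (11), which implies $(C_0)$.

3. *Case $\mu=\infty$.* Assume $(C_\infty)$ and fix $h>0$. Cut $r+mI$ into intervals of length $h$ and one shorter remainder. Each piece starts within $O(m)$ of $r$, so

$$
\frac1R\int_0^R\big|\ell_{I,\phi}(D_m\theta_ru)-\ell_{I,\phi}([\pi])\big|dr\le|I|\,\omega^\phi_R(h)+C_{I,\phi}\Big(\frac mR+\frac hm\Big).
$$

Taking the limit (11) and then $h\to\infty$ gives $\Lambda_{R,m}\to\delta_{[\pi]}$.

Conversely, suppose that the joint limit exists, and let $\ell=\ell_{[0,1],\phi}$. We have $\Lambda_{R,m}(\ell)=R^{-1}\int_0^R\phi(u)+O(m/R)$. Taking $m=\sqrt R$ shows that $u$ has a distribution $\pi$. Next, $\omega_R^\phi(m)=\Lambda_{R,m}(|\ell-\pi(\phi)|)$ has a limit under (11). For fixed $N$, dominated convergence gives

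$$
\omega^\phi_{Nm}(m)=\frac1N\int_0^N\Big|\frac1m\int_{mx}^{m(x+1)}\phi(u)-\pi(\phi)\Big|dx\to0\qquad(m\to\infty).
$$

Choose $m_N\ge N$ making this smaller than $1/N$. The sequence $(Nm_N,m_N)$ satisfies (11), so the joint limit of $\omega^\phi_R(m)$ is $0$. This implies $(C_\infty)$. □

Assume $(C_\mu)$. For every continuous $h$ on $K\times\mathcal R$, we deduce that

$$
{\lim}^\mu\ \sup_{t\le T}\Big|\int_0^t\Big[h\big(x_s,\rho^\epsilon(s)\big)-\int h(x_s,\rho)\Lambda_\mu(d\rho)\Big]ds\Big|=0, \tag{14}
$$

uniformly for $x$ in compact subsets of $C([0,T];K)$. Indeed, for constant $x$ and fixed $t$ this is (10) and Lemma A.4. It is uniform in $t$ because the integrand is bounded, and it extends to step functions $x$. A compact set of paths is uniformly approximated by finitely many step functions.

### A.4 Proof of Theorem 2.1

(i) Let $K$ be a compact neighborhood of $\bar w^\mu([0,T])$. Lemma A.3 with $f=G$, tightness, and (14) with $h=g$ give

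$$
\sup_{t\le T}\Big|w^\epsilon_{t\wedge\zeta}-w_0-\int_0^{t\wedge\zeta}\bar G_\mu(w^\epsilon_s)ds\Big|\to0\quad\text{in probability}.
$$

Since $\bar G_\mu$ is continuous, every limit in law $(x,\zeta_*)$ of $(w^\epsilon_{\cdot\wedge\zeta},\zeta)$ solves (4) up to time $\zeta_*$. By uniqueness, $x=\bar w^\mu_{\cdot\wedge\zeta_*}$. So $\sup_{t\le\zeta}|w^\epsilon_t-\bar w^\mu_t|\to0$ in probability, and in particular $\mathbb P[w^\epsilon_\zeta\in\partial K]\to0$. Lemma A.2 with $2j\beta>1$ now gives $\mathbb P[\zeta=T]\to1$.

(ii) Suppose that $w^\epsilon$ converges in law for every system (5). We prove $(C_\mu)$.

For such a system $|w^\epsilon|\le1$, so with $K=[-2,2]$ and $T=1$ we have $\mathbb P[\zeta=1]\to1$. The variable

$$
w^\epsilon_1+\int_0^1w^\epsilon_t\,dt=\int_0^1\cos\Big(\sum_iv^\epsilon_{i,t}+b\Big)dt
$$

is bounded and converges in law, so its mean converges. Under $\nu^{w,\rho}$, the sum $\sum_iv_i$ is Gaussian with variance $\sum_i(2\lambda_i)^{-1}$ and mean

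$$
\ell(\rho)=\sum_i\int_{-\infty}^0e^{\lambda_is}\rho_s(\phi_i)\,ds .
$$

The $\nu^{w,\rho}$-mean of the cosine is thus a positive constant times $\cos(\ell(\rho)+b)$. By Lemma A.3 and (10), $\Lambda_{R,m}(\cos(\ell+b))$ converges under (11).

As $p$, $\lambda_i$ and $\phi_i$ vary, the functions $\ell$ form a vector space of continuous functions of the past $\rho|_{(-\infty,0]}$. They separate pasts, by uniqueness of Laplace transforms. The linear span of the functions $\cos(\ell+b)$ is therefore an algebra that contains the constants and separates the points of the compact space of pasts. By the Stone–Weierstrass theorem, all limit points of $\Lambda_{R,m}$ under (11) give the same law to the past.

Finally, $\theta_tD_m\theta_r=D_m\theta_{r+mt}$. So applying $\theta_t$ changes $\Lambda_{R,m}$ by at most $2m|t|/R$ in total variation, and every limit point is shift-invariant. A shift-invariant measure is determined by the law of the past. As $\mathcal R$ is compact, $\Lambda_{R,m}$ converges, and Lemma A.4 gives $(C_\mu)$. □

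### A.5 Proof of Corollary 2.2

(i) In each case, $\Lambda_{R,1}$ converges to the law of a measurable stationary ergodic $U$-valued process $\xi$. For a periodic input, $\xi$ is the input with a uniform random phase. For an almost periodic input, this is the unique ergodicity of its hull. For a random input, it is Birkhoff's theorem applied to a countable dense subset of $C(\mathcal R)$.

Let $\pi$ be the law of $\xi(0)$. Testing against $\ell_{[0,1],\phi}$ shows that $u$ has distribution $\pi$. By the ergodic theorem,

$$
\lim_{R\to\infty}\omega^\phi_R(h)=\mathbb E\Big|\frac1h\int_0^h\phi(\xi)-\pi(\phi)\Big|\to0\qquad(h\to\infty),
$$

which is $(C_\infty)$. By stationarity and Lusin's theorem,

$$
\mathbb E\,d_U(\xi(0),\xi(h))=\mathbb E\int_0^1d_U(\xi(r),\xi(r+h))dr\to0\qquad(h\to0).
$$

So (13) gives $\limsup_R\omega_R(h)\le\frac12\mathbb EJ(D_h\xi)\to0$, which is $(C_0)$.

(ii) Let $m_i\in(0,\infty)$ tend to $\mu$. Since $\Lambda_{m_i}=\lim_R\Lambda_{R,m_i}$, Lemma A.4 and a diagonal choice of $R$ give $\Lambda_{m_i}\to\Lambda_\mu$.

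Likewise, by Theorem 2.1 at the ratio $m_i$, we can choose $\epsilon^i\to0$ with this ratio such that $\|w^{\epsilon^i}-\bar w^{m_i}\|_T\to0$ in probability. Theorem 2.1 at the ratio $\mu$ then gives $\bar w^{m_i}\to\bar w^\mu$. Every sequence $\epsilon\to0$ has a subsequence along which $m$ tends to some $\mu\in[0,\infty]$. Along it, $w^\epsilon$ and $\bar w^m$ both tend to $\bar w^\mu$. □

## Appendix B: Proofs of Sections 2.3 and 2.4

### B.1 Derivative estimates, uniformly in the input

Let $\mathcal C$ be the class of smooth functions $f(v,w)$ each of whose derivatives grows at most polynomially in $v$, locally uniformly in $w$. Set

$$
\|f\|_{j,k,n}=\max_{j'\le j,\ k'\le k}\ \sup_{\mathbb R^p\times K}\frac{|\partial_w^{j'}\partial_v^{k'}f|}{(1+|v|)^n}.
$$

We use the standard finite-time theory of equations with one-sided Lipschitz drift [20], [21, Chapter 1]. Under Assumptions 2.1 and 2.3, the solution of (3) is infinitely differentiable, in every $L^i$, with respect to its starting point $v$ and to $w$. Each derivative solves a linear equation

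$$
dY=(\partial_vF\,Y+S_1)\,ds+(\partial_v\Sigma\,Y+S_2)\,dB, \tag{15}
$$

where $S_1,S_2$ are polynomials in the lower-order derivatives, with coefficients of polynomial growth in $X$. By the last two bounds of Assumption 2.3, by (7), and by induction, its moments on time intervals of bounded length are at most $C(1+|v|)^n$, uniformly in $\rho$. Consequently $P_{s,t}$ preserves $\mathcal C$, and the backward equation $P_{s,t}f=f+\int_s^t\mathcal L_rP_{r,t}f\,dr$ holds on $\mathcal C$.

**Lemma B.1** *For $f\in\mathcal C$, the function $\nu_tf$ is smooth in $w$. For all $j,k$ there is $k'$ such that, for each $n$, there are $n',C,c$ with*

$$
\|P_{s,t}f-\nu_tf\|_{j,k,n'}\le Ce^{-c(t-s)}\|f\|_{j,k',n},\qquad\|\nu_tf\|_{j,0,0}\le C\|f\|_{j,k',n} \tag{16}
$$

*for all $f\in\mathcal C$, $\rho\in\mathcal R$ and $s\le t$.*

*Proof* 1. *The case $j=0$.* For $k=0$ this is Lemma A.1. For $t-s\le1$ it follows from the finite-time bounds.

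In case (b), the equations (15) for the $v$-derivatives contain no noise, and $\langle M\xi,\partial_vF\,\xi\rangle\le-c|\xi|^2$. So their resolvent, and in particular $\partial_vX$, decays exponentially along every path. For a higher derivative, every term of $S_1$ contains lower-order derivatives as factors. By variation of constants, (7) and induction, all $v$-derivatives of $X$ decay exponentially in every $L^i$, with a prefactor polynomial in $v$. The chain rule gives (16).

In case (a), the Bismut–Elworthy–Li formula [22, 21] reads

$$
\partial_vP_{s,s+h}f(v)\,\xi=\frac1h\,\mathbb E\Big[f(X_{s+h})\int_s^{s+h}\big\langle\Sigma^\top(\Sigma\Sigma^\top)^{-1}(X_r,w)\,\partial_vX_r\,\xi,\ dB_r\big\rangle\Big].
$$

Differentiating it $i$ times gives $\|P_{s,s+h}f\|_{0,i+1,n'}\le C_h\|f\|_{0,i,n}$. Using this on $k$ intervals of length $1/k$, we get $\|P_{s,s+1}f\|_{0,k,n'}\le C\|f\|_{0,0,n}$. For $t-s>1$, apply this to $P_{s+1,t}f-\nu_tf$ and use (8).

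2. *From $j$ to $j+1$.* Apply Itô's formula to $r\mapsto P^w_{r,t}f$ along the solution with parameter $\tilde w$. This gives $P^{\tilde w}_{s,t}-P^w_{s,t}=\int_s^tP^{\tilde w}_{s,r}(\mathcal L^{\tilde w}_r-\mathcal L^w_r)P^w_{r,t}\,dr$. Hence

$$
\partial_wP_{s,t}f=P_{s,t}\partial_wf+\int_s^tP_{s,r}f_r\,dr,\qquad f_r=(\partial_w\mathcal L_r)(P_{r,t}f-\nu_tf).
$$

We could subtract $\nu_tf$ because $\partial_w\mathcal L_r$ involves only $v$-derivatives, of orders one and two. For any given $k_1$, the induction hypothesis gives $\|f_r\|_{j,k_1,n_1}\le Ce^{-c(t-r)}\|f\|_{j,k_2,n}$, where $k_2$ depends only on $j$ and $k_1$. So

$$
E_t=\nu_t\partial_wf+\int_{-\infty}^t\nu_rf_r\,dr
$$

is well defined, with $j$ bounded derivatives in $w$, and

$$
\partial_wP_{s,t}f-E_t=(P_{s,t}-\nu_t)\partial_wf+\int_s^t(P_{s,r}-\nu_r)f_r\,dr-\int_{-\infty}^s\nu_rf_r\,dr .
$$

By the induction hypothesis again, the $(j,k,n')$ norm of the right side is at most $C(1+t-s)e^{-c(t-s)}\|f\|_{j+1,k',n}$ for suitable $k',n'$. Letting $s\to-\infty$, with $K$ arbitrary, identifies $E_t$ as $\partial_w\nu_tf$. Decreasing $c$ gives (16) at order $j+1$. □

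It follows that $g$ and $\chi$ are smooth in $(v,w)$, and that each derivative is bounded by some $C(1+|v|)^n$ uniformly in $\rho$. They are continuous in $(v,w,\rho)$ by Lemma A.1. By the Arzelà–Ascoli theorem, so are their derivatives. Finally, $\chi_s:=\chi(\cdot,\cdot,\theta_s\rho)$ equals $\int_s^\infty(P_{s,t}G-\nu_tG)dt$. The backward equation shows that it is absolutely continuous in $s$, with

$$
(\partial_s+\mathcal L_s)\chi_s=-\big(G-g(w,\theta_s\rho)\big). \tag{17}
$$

### B.2 Proof of Theorem 2.3

We use an elementary stability property.

**Lemma B.2** *Let $A^i,A$ be uniformly bounded measurable matrix functions on $[0,T]$, and let $b^i,b$ be continuous. Suppose that $\int_0^\cdot A^i\to\int_0^\cdot A$ and $b^i\to b$ uniformly. Then the solutions of $z^i=b^i+\int_0^\cdot A^iz^i$ converge uniformly to the solution of $z=b+\int_0^\cdot Az$.*

*Proof* Write $z^i-z=b^i-b+\int(A^i-A)z+\int A^i(z^i-z)$. Approximating $z$ by step functions shows that the first integral tends to $0$ uniformly. Gronwall's lemma concludes. □

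Let $K$ be a compact neighborhood of $\bar w^\mu([0,T])$. We have

$$
y^\epsilon_t-\bar w^\mu_t=\int_0^t\big[g(y^\epsilon,\rho^\epsilon)-g(\bar w^\mu,\rho^\epsilon)\big]ds+\int_0^t\big[g(\bar w^\mu,\rho^\epsilon)-\bar G_\mu(\bar w^\mu)\big]ds .
$$

By (14) and Gronwall's lemma, $y^\epsilon$ eventually exists on $[0,T]$ and tends uniformly to $\bar w^\mu$.

Apply Itô's formula to $\chi^\epsilon_t=\chi(v^\epsilon_t,w^\epsilon_t,\rho^\epsilon(t))$, using (17) with $\rho=D_mu$ and $s=t/\epsilon_1$. For $t\le\zeta$,

$$
\frac1{\sqrt{\epsilon_1}}\int_0^t\big[G(v^\epsilon,w^\epsilon)-g(w^\epsilon,\rho^\epsilon)\big]ds=N^\epsilon_t+\sqrt{\epsilon_1}\Big(\chi^\epsilon_0-\chi^\epsilon_t+\int_0^t\partial_w\chi\,G\,ds\Big),
$$

where $N^\epsilon_t=\int_0^{t\wedge\zeta}\partial_v\chi\,\Sigma\,dB$. If $\beta$ is chosen small enough in the definition of $\zeta$, the last term is $O(\epsilon_1^{1/4})$ along every path.

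By Lemma A.3 with $f=(\partial_v\chi\,\Sigma)(\partial_v\chi\,\Sigma)^\top$, by (14) and by Appendix A.4, the bracket of $N^\epsilon$ converges in probability to $\int_0^t\Gamma_\mu(\bar w^\mu_s)ds$. Continuous martingales starting at $0$ whose brackets converge in probability to a continuous deterministic function converge in law to the Gaussian martingale with that bracket [23, Theorem 7.1.4]. So $N^\epsilon$ converges in law to $\int_0^\cdot\Gamma_\mu(\bar w^\mu)^{1/2}d\tilde B$.

With probability tending to one, $\zeta=T$ and all the segments $[y^\epsilon_t,w^\epsilon_t]$ lie in $K$. On this event,

$$
Z^\epsilon_t=N^\epsilon_t+O(\epsilon_1^{1/4})+\int_0^tA^\epsilon_sZ^\epsilon_s\,ds,\qquad
A^\epsilon_s=\int_0^1\partial_wg\big(y^\epsilon_s+\lambda(w^\epsilon_s-y^\epsilon_s),\rho^\epsilon(s)\big)d\lambda .
$$

The matrices $A^\epsilon$ are bounded. By the uniform continuity of $\partial_wg$ and by (14), $\int_0^\cdot A^\epsilon\to\int_0^\cdot\partial_w\bar G_\mu(\bar w^\mu)$ uniformly, in probability. Lemma B.2 and the continuous mapping theorem finish the proof. □

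### B.3 Expansion of the averaged field

We prove Theorem 2.4(i). Let $\mathcal C_\tau$ be the class of smooth functions $f(v,w,r)$ that are $\tau$-periodic in $r$ and whose derivatives grow at most polynomially in $v$, locally uniformly in $(w,r)$. Let $\pi$ be the uniform measure on the circle, and let $\bar f$ be the mean of $f$ in $r$. Write $\mathcal L^r$ and $\bar{\mathcal L}=\tau^{-1}\int_0^\tau\mathcal L^rdr$ for the generators associated with $[r]$ and $[\pi]$. Define

$$
\langle f\rangle_m=\frac1\tau\int_0^\tau\nu^{w,D_m\theta_ru}f(\cdot,w,r)\,dr,\qquad
\langle f\rangle_0=\frac1\tau\int_0^\tau\nu^{w,[r]}f(\cdot,w,r)\,dr,\qquad
\langle f\rangle_\infty=\nu^{w,[\pi]}\bar f .
$$

These are bounded on $K$ uniformly in $m$, and $\langle G\rangle_m=\bar G_m$ for $m\in[0,\infty]$.

For $\psi\in\mathcal C_\tau$ and $\rho=D_mu$, the function $s\mapsto\nu_s\psi(\cdot,w,ms)$ has period $\tau/m$. Itô's formula over one period gives

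$$
\big\langle(m\partial_r+\mathcal L^r)\psi\big\rangle_m=0. \tag{18}
$$

- *Slow input.* For $f\in\mathcal C_\tau$, let $\psi=\int_0^\infty(P^{w,[r]}_{0,t}f-\nu^{w,[r]}f)dt$. Lemma B.1, applied to the system without input whose parameter is $(w,r)$, shows that $\psi\in\mathcal C_\tau$. It solves $\mathcal L^r\psi=\nu^{w,[r]}f-f$. Set $\mathcal T_0f=\partial_r\psi$.

- *Fast input.* Let $\psi_0=\int_0^\infty(P^{w,[\pi]}_{0,t}\bar f-\langle f\rangle_\infty)dt\in\mathcal C$, which solves $\bar{\mathcal L}\psi_0=\langle f\rangle_\infty-\bar f$. Then $f-\langle f\rangle_\infty+\mathcal L^r\psi_0$ has zero mean in $r$. Let $-\psi_1$ be its primitive in $r$ vanishing at $0$, so that $\psi_1\in\mathcal C_\tau$. Set $\mathcal T_\infty f=\mathcal L^r\psi_1$. Then

$$
(m\partial_r+\mathcal L^r)(\psi_0+m^{-1}\psi_1)=\langle f\rangle_\infty-f+m^{-1}\mathcal T_\infty f .
$$

In both cases, (18) gives the exact identity

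$$
\langle f\rangle_m=\langle f\rangle_\mu+\eta\,\langle\mathcal T_\mu f\rangle_m. \tag{19}
$$

The operator $\mathcal T_\mu$ maps $\mathcal C_\tau$ into itself and does not depend on $m$. Iterating (19) from $f=G$ proves the expansion, with

$$
H^\mu_j=\langle\mathcal T_\mu^jG\rangle_\mu \tag{20}
$$

and remainder $\eta^{k+1}\langle\mathcal T_\mu^{k+1}G\rangle_m$. The fields $H_j^\mu$ are smooth by Lemma B.1. □

### B.4 Proofs of Theorem 2.4(ii) and Corollary 2.5

Since $\Lambda_m\to\Lambda_\mu$ and $g,\partial_wg$ are continuous, $\bar G_m\to\bar G_\mu$ uniformly on $K$ together with first derivatives. So $\bar w^m$ exists on $[0,T]$ for $m$ near $\mu$, and tends uniformly to $\bar w^\mu$. As $w^\epsilon=y^\epsilon+\sqrt{\epsilon_1}Z^\epsilon$, it suffices to expand $y^\epsilon-\bar w^m$ and $\bar w^m-\bar w^\mu$.

1. *The oscillation.* Let $g_m(r,w)=g(w,D_m\theta_ru)$. This function is $\tau$-periodic in $r$ with mean $\bar G_m$, and (6) reads $\dot y^\epsilon=g_m(t/\epsilon_2,y^\epsilon)$. Let $\Phi_m=\int_0^r(g_m-\bar G_m)$. Both $\Phi_m$ and $\partial_w\Phi_m$ are bounded on $\mathbb R\times K$ uniformly in $m$. We make the classical change of variables of periodic averaging,

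$$
z_t=\frac{y^\epsilon_t-\bar w^m_t}{\epsilon_2}-\Phi_m\Big(\frac t{\epsilon_2},y^\epsilon_t\Big).
$$

Then $z_0=0$ and

$$
\dot z=\bar A^\epsilon z+\big(\bar A^\epsilon\Phi_m-\partial_w\Phi_m\,g_m\big)\Big(\frac t{\epsilon_2},y^\epsilon_t\Big),\qquad
\bar A^\epsilon=\int_0^1\partial_w\bar G_m\big(\bar w^m+\lambda(y^\epsilon-\bar w^m)\big)d\lambda .
$$

Here $\bar A^\epsilon\to\partial_w\bar G_\mu(\bar w^\mu)$ uniformly. So $z$ is bounded, and $y^\epsilon-\bar w^m=O(\epsilon_2)$ for every $\mu$.

If $\mu=0$, then $D_m\theta_ru\to[r]$ uniformly in $r$. Hence $g_m\to g_0$ and $\Phi_m\to\Phi$ uniformly, together with their first $w$-derivatives. The source term in the equation for $z$ is then within $o(1)$ of $(\partial_w\bar G_0\,\Phi-\partial_w\Phi\,g_0)(t/\epsilon_2,\bar w^0_t)$. By periodicity, its primitive tends uniformly to $\int_0^t\Psi(\bar w^0_s)ds$. Lemma B.2 gives $z\to\mathcal S\Psi$.

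2. *The bias.* Let $\mu\in\{0,\infty\}$ and $\tilde z=\eta^{-k}(\bar w^m-\bar w^\mu)$. By part (i),

$$
\dot{\tilde z}=\tilde A^m\tilde z+H^\mu_k(\bar w^m)+O(\eta),\qquad
\tilde A^m=\int_0^1\partial_w\bar G_\mu\big(\bar w^\mu+\lambda(\bar w^m-\bar w^\mu)\big)d\lambda .
$$

Lemma B.2 gives $\tilde z\to\mathcal SH^\mu_k$. Together with step 1, this proves Theorem 2.4(ii). □

For Corollary 2.5, the limit at $\alpha=1$ is $\|Z\|_T$. For $\alpha\ne1$, let $c_1,c_2,c_3\in\{0,1\}$ indicate which of $\alpha/2$, $k|\alpha-1|$ and $1$ are equal to $\gamma(\alpha)$. The phase $t/\epsilon_2$ covers the circle in every time interval of length $\tau\epsilon_2$, and $Z^\epsilon$ is tight. So Theorems 2.3 and 2.4 show that $\epsilon_2^{-\gamma(\alpha)}\|w^\epsilon-\bar w^\mu\|_T$ converges in law to

$$
\sup_{t\le T,\ r}\Big|c_1Z_t+c_2(\mathcal SH^\mu_k)_t+c_3\big(\Phi(r,\bar w^\mu_t)+(\mathcal S\Psi)_t\big)\Big|.
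$$

Suppose that the non-vanishing conditions hold. Then some coordinate of some $Z_t$ has a density, so the limit is almost surely positive when $c_1=1$, and likewise when $\alpha=1$. When $c_1=0$, exactly one of $c_2,c_3$ equals $1$. If $c_2=1$, then $\mathcal SH_k^\mu\ne0$ because its source term is non-zero. If $c_3=1$, the expression inside the supremum is not constant in $r$ for some $t$, because $\Phi(0,\cdot)=0$ while $\Phi$ does not vanish identically along $\bar w^0$. In both cases the supremum is positive. □
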